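# COUNTABLE PSEUDOMONOTONICITY AND THE REGULARIZABILITY OF QUASI-MIXED EQUILIBRIUM PROBLEMS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a single-valued, bounded, demicontinuous operator on a separable reflexive Banach space. We prove that the quasi-variational inequalities governed by $A$ can be regularized for every convex-valued $M$-continuous constraint mapping if and only if the space is a countable union of sets along which $A$ is pseudomonotone. Under this condition, one method, which uses the noise level, converges in norm on all the associated solvable quasi-mixed equilibrium problems, without coercivity or uniqueness. If the condition fails, there are a constraint mapping and a parabola of right-hand sides on which the solution is unique and no method converges even weakly. For scalar operators in divergence form with continuous coefficients of standard growth, the condition is equivalent to monotonicity in the gradient.

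**Keywords.** Equilibrium problems; Ill-posed problems; Mosco convergence; Pseudomonotone operator; Quasi-variational inequality; Regularization.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. Given $F:X\rightrightarrows X^*$, $\Theta:C\times C\to\mathbb R$ and $\mathscr K:C\rightrightarrows C$, the quasi-mixed equilibrium problem asks for $x\in C$ with $x\in\mathscr K(x)$ and $x^*\in F(x)$ such that

$$\langle x^*,y-x\rangle+\Theta(x,y)\ge0,\quad\forall y\in\mathscr K(x).\tag{1.1}$$

With $F$ maximal monotone and $\Theta=\Psi+\Phi$, this is the problem studied by Su, Liu and Papageorgiou [1]. The choice $C=X$, $\Theta=0$ and $F=A-f$, where $A:X\to X^*$ and $f\in X^*$, gives the quasi-variational inequality

$$x\in\mathscr K(x),\qquad\langle Ax-f,y-x\rangle\ge0,\quad\forall y\in\mathscr K(x).\tag{1.2}$$

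For monotone variational inequalities on a fixed set, the Browder–Tikhonov method recovers a solution in norm from noisy data whenever a solution exists; see [2]. Giannessi and Khan [3] carried this method over to quasi-variational inequalities, with weak convergence. Khan, Tammer and Zălinescu [4] obtained strong convergence of bounded regularized solutions under additional conditions. For (1.1), it is shown in [1, Theorem 6.1] that if the regularized solutions are bounded, then a subsequence converges weakly to a solution. Related approximation schemes under Brézis pseudomonotonicity were studied by Kanzow and Steck [5] and by Bianchi, Kassay and Pini [6, 7].

These works give sufficient conditions for particular schemes. We ask when a convergent regularization method exists at all, under no assumption on the solution set except that it is nonempty. The Browder–Tikhonov scheme does not settle this question, since it can diverge on a uniquely solvable monotone problem in the plane (Example 6.1).

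Our main result, Theorem 5.1, is a dichotomy for bounded demicontinuous operators $A$ on separable reflexive spaces. We call $A$ *countably pseudomonotone* if $X$ is covered by countably many sets such that Brézis' implication holds for the sequences in each of them.

- If $A$ is countably pseudomonotone, then one method converges in norm on every solvable problem (1.1) in which $F$ is the sum of $A$ and a maximal monotone mapping, $\Theta$ vanishes on the diagonal, and $\mathscr K$ is $M$-continuous relative to $\Theta$. All three data may carry noise of known level. The whole sequence converges, and its limit does not depend on the noise.
- Otherwise there is an $M$-continuous $\mathscr K$ with compact convex values for which no method applied to (1.2) yields even weak subsequential convergence. This happens although $A$ and $\mathscr K$ are exact, $f$ ranges over an arc of a parabola, and the solution is unique on that arc.

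Thus pseudomonotonicity, taken piece by piece, is necessary for regularization as well as sufficient. The second alternative is the main part of the work. It uses no differentiability or other structure of $A$, and it depends on the freedom to let the constraint set vary with the unknown.

Several tools are borrowed. The link between regularizability and the first Baire class is due to Vinokurov [8]. The selection in Lemma 3.3 follows the methods of Jayne and Rogers [9] and Srivatsa [10]. The tree in Lemma 4.1 is modelled on the proof of Hurewicz's theorem (see [11]), and Lemma 4.2 uses Dugundji's extension formula [12].

Section 2 contains definitions and auxiliary facts. Section 3 gives the regularization method, which works in every reflexive space. In Section 4 we construct constraint mappings with prescribed solution sets. Section 5 proves the characterization and applies it to linear and differential operators. Section 6 collects examples.

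## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Let $\mathbb N=\{0,1,\dots\}$, and give $\mathscr N=\mathbb N^{\mathbb N}$ the product topology. An operator $A:X\to X^*$ is *bounded* if it maps bounded sets to bounded sets. It is *demicontinuous* if $x_n\to x$ implies $Ax_n\rightharpoonup Ax$.

**Definition 2.1.** A mapping $F:X\rightrightarrows X^*$ is called

(a) *pseudomonotone along* $E\subset X$ if the conditions

$$x_n\in E,\quad x_n^*\in F(x_n),\quad x_n\rightharpoonup x,\quad x_n^*\rightharpoonup x^*,\quad\limsup_{n\to\infty}\langle x_n^*,x_n-x\rangle\le0$$

imply $x^*\in F(x)$ and $\langle x_n^*,x_n-x\rangle\to0$, where $x$ need not belong to $E$;

(b) *countably pseudomonotone* if $X$ is a countable union of sets along which $F$ is pseudomonotone.

For $E=X$, property (a) is the generalized pseudomonotonicity of Browder and Hess, and every maximal monotone mapping has it [13]. For bounded single-valued operators it is then Brézis pseudomonotonicity. Passing to subsequences shows that (a) is stable under finite unions, so the sets in (b) may be taken increasing.

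**Definition 2.2.** The mapping $\mathscr K$ is *$M$-continuous relative to $\Theta$* if, whenever $x_n\rightharpoonup x$ in $C$,

(M1) $y_n\in\mathscr K(x_n)$ and $y_n\rightharpoonup y$ imply $y\in\mathscr K(x)$;

(M2) for each $y\in\mathscr K(x)$ there are $y_n\in\mathscr K(x_n)$ with $y_n\to y$ and $\limsup_n\Theta(x_n,y_n)\le\Theta(x,y)$.

For $\Theta=0$ we say *$M$-continuous*. A *constraint mapping* is an $M$-continuous $\mathscr K:X\rightrightarrows X$ with nonempty closed convex values.

The conditions of [1, Definition 2.5] imply (M1) and (M2) for $\Theta=\Psi+\Phi$.

**Definition 2.3.** Two triples $P=(F,\Theta,\mathscr K)$ and $P'=(F',\Theta',\mathscr K')$ are *$\delta$-close* if the following statements, and those with $P$ and $P'$ interchanged, hold for every $x\in C$ with $\|x\|\le1/\delta$:

(a) for each $x^*\in F(x)$ with $\|x^*\|\le1/\delta$ there is $w\in F'(x)$ with $\|w-x^*\|\le\delta$;

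(b) for each $y\in\mathscr K(x)$ with $\|y\|\le1/\delta$ there is $y'\in\mathscr K'(x)$ with $\|y'-y\|\le\delta$ and $|\Theta'(x,y')-\Theta(x,y)|\le\delta$.

**Remark 2.1.** Data satisfying the error conditions $(H_1)$–$(H_4)$ of [1], with levels $\alpha_n,\beta_n,\gamma_n$, are $\delta_n$-close to the exact data for large $n$, where $\delta_n=(\alpha_n+\beta_n+\gamma_n)^{1/4}$.

**Definition 2.4.** Fix $A$ and $\mathscr K$, and let $S(f)$ be the solution set of (1.2). Consider arbitrary maps $R_\delta:X^*\to X$, $\delta>0$. Problem (1.2) is

(a) *strongly regularizable* if the maps can be chosen so that, for every $f$ with $S(f)\ne\emptyset$, there is $x^\dagger\in S(f)$ with $R_{\delta_n}f_n\to x^\dagger$ whenever $\|f_n-f\|\le\delta_n\to0$;

(b) *weakly regularizable* if they can be chosen so that, for all such $f$, $f_n$ and $\delta_n$, some subsequence of $R_{\delta_n}f_n$ converges weakly to a point of $S(f)$.

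The next two lemmas are known.

**Lemma 2.1.** ([14, Lemma 2.8.5], [15]) *Let $Y$ be a nonempty bounded subset of a reflexive space. Every point of the weak closure of $Y$ is the weak limit of a sequence in $Y$. Moreover, $Y$ has nonempty relatively weakly open subsets of arbitrarily small diameter.*

**Lemma 2.2.** ([11, Theorems 13.7 and 14.2]) *Every Borel subset of $[0,1]$ is the image of a closed subset of $\mathscr N$ under a continuous injection. There is a closed subset of $[0,1]\times\mathscr N$ whose projection to $[0,1]$ is not Borel.*

**Lemma 2.3.** *Let $A:X\to X^*$ be bounded and pseudomonotone along $E$, and let $F_0$ be maximal monotone. Then $A+F_0$ is pseudomonotone along $E$.*

*Proof.* Take sequences as in Definition 2.1(a), with $x_n^*=Ax_n+v_n$ and $v_n\in F_0(x_n)$. Every subsequence has a further one along which $Ax_n$ and $v_n$ converge weakly, $\langle Ax_n,x_n-x\rangle\to\alpha$ and $\langle v_n,x_n-x\rangle\to\beta$. By Definition 2.1(a), neither $\alpha$ nor $\beta$ can be negative. Since $\alpha+\beta\le0$, both vanish. Hence the two weak limits are $Ax$ and an element of $F_0(x)$. □

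The following is a form of Vinokurov's necessary condition [8].

**Lemma 2.4.** *Let $(\Omega,d)$ be a nonempty complete metric space, let $u,c_n:\Omega\to\mathbb R$ be arbitrary functions, and let $\eta_n>0$. Assume that $c_n(q_n)\to u(p)$ whenever $d(q_n,p)\le\eta_n$ for all $n$. If $\alpha<\beta$, then the sets $\{u\le\alpha\}$ and $\{u\ge\beta\}$ are not both dense.*

*Proof.* Put $\gamma=(\beta-\alpha)/7$. The increasing sets

$$\Omega_k=\{p:\ |c_n(q)-u(p)|\le\gamma\ \text{ whenever }n\ge k\text{ and }d(q,p)\le\eta_n\}$$

cover $\Omega$. By Baire's theorem, some $\Omega_k$ is dense in a nonempty open set $U$, which we may take of diameter at most $\eta_k$. For $p,p'\in\Omega_k\cap U$, comparison with $c_k(p)$ gives $|u(p)-u(p')|\le2\gamma$.

Given $q\in U$, choose $n\ge k$ with $q\in\Omega_n$, and then $p\in\Omega_k\cap U$ with $d(p,q)\le\eta_n$. Comparison with $c_n(q)$ gives $|u(q)-u(p)|\le2\gamma$. Thus $u$ oscillates on $U$ by at most $6\gamma<\beta-\alpha$. □

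## 3. Regularization of Solvable Problems

Fix sets $E_1\subset E_2\subset\cdots$ with union $X$. The exact data $P=(F,\Theta,\mathscr K)$ will satisfy the following assumptions:

$(H_F)$ $F$ is pseudomonotone along every $E_m$.

$(H_\Theta)$ $\Theta(x,x)=0$ for every $x\in C$.

$(H_{\mathscr K})$ $\mathscr K$ is $M$-continuous relative to $\Theta$.

The noisy data need not satisfy any of them. Let $S(P)$ denote the solution set of (1.1).

For an arbitrary triple $P$, an integer $m\ge1$ and $\varepsilon>0$, let $S_m^\varepsilon(P)$ be the set of all $x\in C\cap E_m$ with $\|x\|\le m$ for which there are $z\in\mathscr K(x)$ and $x^*\in F(x)$ satisfying $\|z-x\|\le\varepsilon$, $\|x^*\|\le m+\varepsilon$ and

$$\langle x^*,y-x\rangle+\Theta(x,y)\ge-\varepsilon,\quad\forall y\in\mathscr K(x)\text{ with }\|y\|\le1/\varepsilon.\tag{3.1}$$

Let $\Sigma_m^\varepsilon(P)$ be its weak closure. These weakly compact sets decrease as $\varepsilon\downarrow0$. Put $\Sigma_m(P)=\bigcap_{\varepsilon>0}\Sigma_m^\varepsilon(P)$.

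**Lemma 3.1.** *If $P$ and $P'$ are $\delta$-close, $\delta\le\varepsilon^3$ and $\varepsilon\le1/(2m+2)$, then $S_m^\varepsilon(P)\subset S_m^{2\varepsilon}(P')$.*

*Proof.* Let $x\in S_m^\varepsilon(P)$, with $z$ and $x^*$ as above. All three have norm at most $m+1\le1/\delta$. Choose $z'\in\mathscr K'(x)$ and $w\in F'(x)$ within $\delta$ of $z$ and $x^*$. Then $\|z'-x\|\le2\varepsilon$ and $\|w\|\le m+2\varepsilon$.

For $y'\in\mathscr K'(x)$ with $\|y'\|\le1/(2\varepsilon)$, take $y\in\mathscr K(x)$ from Definition 2.3(b). Then $\|y\|\le1/\varepsilon$, and (3.1) gives

$$\langle w,y'-x\rangle+\Theta'(x,y')\ge-\varepsilon-\delta\Big(\frac1{2\varepsilon}+m\Big)-\delta(m+1)-\delta\ge-\varepsilon-\frac32\varepsilon^2\ge-2\varepsilon.\qquad\square$$

The limit passage in the next lemma is the usual one; compare [1, Theorem 6.1] and [5, Proposition 2.7].

**Lemma 3.2.** *Assume $(H_F)$, $(H_\Theta)$ and $(H_{\mathscr K})$. Then $S(P)=\bigcup_m\Sigma_m(P)$.*

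*Proof.* A solution belongs to $S_m^\varepsilon(P)$ for all $\varepsilon$ once $m$ is large enough.

Conversely, let $x\in\Sigma_m(P)$. Apply Lemma 2.1 to the subset $\bigcup_{k\ge1}S_m^{1/k}(P)\times\{1/k\}$ of $X\times\mathbb R$. We obtain $\varepsilon_n\to0$ and $x_n\in S_m^{\varepsilon_n}(P)$ with $x_n\rightharpoonup x$. Let $z_n$ and $x_n^*$ be the corresponding elements. We may assume that $x_n^*\rightharpoonup x^*$. Since $z_n\rightharpoonup x$, condition (M1) gives $x\in\mathscr K(x)$.

For $y\in\mathscr K(x)$, insert the sequence from (M2) into (3.1). This yields

$$\limsup_{n\to\infty}\langle x_n^*,x_n-y\rangle\le\Theta(x,y).$$

Taking $y=x$ and using $(H_\Theta)$ and $(H_F)$, we find $x^*\in F(x)$ and $\langle x_n^*,x_n\rangle\to\langle x^*,x\rangle$. Hence $\langle x^*,x-y\rangle\le\Theta(x,y)$ for every $y\in\mathscr K(x)$. □

For weakly compact sets, write $Q_n\searrow Q$ if $Q\subset Q_n$ for all large $n$ and every weakly closed set disjoint from $Q$ is disjoint from $Q_n$ for all large $n$.

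**Lemma 3.3.** *One can assign to every nonempty weakly compact $Q\subset\{\|x\|\le m\}$ a point $\operatorname{sel}_mQ\in Q$ in such a way that $Q_n\searrow Q$ implies $\operatorname{sel}_mQ_n\to\operatorname{sel}_mQ$ in norm.*

*Proof.* Fix $k\ge1$. Define weakly compact sets $Y_\alpha$ by transfinite recursion, starting with $Y_0=\{\|x\|\le m\}$. If $Y_\alpha\ne\emptyset$, obtain $Y_{\alpha+1}$ by removing a nonempty relatively weakly open subset of diameter at most $1/k$, which exists by Lemma 2.1. Take intersections at limit ordinals. The sets are eventually empty.

By compactness, the first ordinal whose set misses $Q$ is a successor $\alpha+1$. Put $T_kQ=Q\cap Y_\alpha$. This set is nonempty and weakly compact, and its diameter is at most $1/k$. If $Q_n\searrow Q$, then $Q_n$ meets $Y_\alpha$ and misses $Y_{\alpha+1}$ for large $n$. Thus $T_kQ_n=Q_n\cap Y_\alpha$ for large $n$, and $T_kQ_n\searrow T_kQ$.

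Let $\operatorname{sel}_mQ$ be the only point of $\bigcap_kT_k\cdots T_1Q$. By induction, $T_k\cdots T_1Q_n\searrow T_k\cdots T_1Q$ for each $k$. For large $n$, both selected points therefore lie in $T_k\cdots T_1Q_n$, and their distance is at most $1/k$. □

We can now define the method. For observed data $P'$ and a noise level $\delta$, put

$$m_\delta(P')=\min\{m:\ S_m^{2\delta^{1/3}}(P')\ne\emptyset\},\qquad R_\delta(P')=\operatorname{sel}_m\Sigma_m^{2\delta^{1/3}}(P')\ \text{ with }m=m_\delta(P').$$

If no such $m$ exists, put $m_\delta(P')=\infty$ and $R_\delta(P')=0$.

**Theorem 3.1.** *Let $P$ satisfy $(H_F)$, $(H_\Theta)$ and $(H_{\mathscr K})$. Let $P_n$ be $\delta_n$-close to $P$, where $\delta_n\to0$.*

*(i) If (1.1) is solvable, then $R_{\delta_n}(P_n)$ converges in norm to a solution which is independent of $\{P_n\}$ and $\{\delta_n\}$.*

*(ii) If (1.1) is solvable, then $m_{\delta_n}(P_n)$ is eventually finite and constant. Otherwise $m_{\delta_n}(P_n)\to\infty$.*

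*Proof.* Put $\varepsilon_n=\delta_n^{1/3}$. For fixed $m$ and large $n$, two applications of Lemma 3.1 give

$$\Sigma_m(P)\subset\Sigma_m^{\varepsilon_n}(P)\subset\Sigma_m^{2\varepsilon_n}(P_n)\subset\Sigma_m^{4\varepsilon_n}(P).$$

By compactness, a weakly closed set that misses $\Sigma_m(P)$ misses $\Sigma_m^\varepsilon(P)$ for small $\varepsilon$. Hence $\Sigma_m^{2\varepsilon_n}(P_n)\searrow\Sigma_m(P)$. In particular, $\Sigma_m^{2\varepsilon_n}(P_n)$ is eventually empty if $\Sigma_m(P)$ is empty, and eventually nonempty otherwise.

Together with Lemma 3.2, this proves (ii). In the solvable case the eventual value is the least $m$ with $\Sigma_m(P)\ne\emptyset$. Lemma 3.3 then gives $R_{\delta_n}(P_n)\to\operatorname{sel}_m\Sigma_m(P)\in S(P)$. □

**Remark 3.1.** With $E_m=X$, Theorem 3.1 applies to the maximal monotone problems of [1]. Solvability replaces the boundedness hypothesis of [1, Theorem 6.1], and the condition $C\subset\operatorname{int}\mathscr D(F)$ is not needed. The method requires the noise level and a global search, and no claim is made about its computational cost.

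## 4. Constraint Mappings with Prescribed Solution Sets

In this section and the next we assume:

$(H_A)$ $X$ is separable, and $A:X\to X^*$ is bounded and demicontinuous.

Let $T$ be the set of finite sequences in $\mathbb N$, including the empty one, and put $\overline T=T\cup\mathscr N$. We write $|\tau|$ for the length of $\tau$, $s\preceq\tau$ if $s\in T$ is an initial segment of $\tau$ (possibly $s=\tau$), and $sn$ for $s$ followed by $n$.

Code $(n_1,n_2,\dots)$ by the binary word $0^{n_1}10^{n_2}1\cdots$, padded with zeros if it is finite. This identifies $\overline T$ with the Cantor space and makes it a compact metric space $(\overline T,d)$. The following properties are immediate.

- The sets $[s]=\{\tau:s\preceq\tau\}$ are clopen.
- The sets $[s]$ with $s\preceq\sigma$ form a neighborhood base at $\sigma\in\mathscr N$. In particular, $\mathscr N$ inherits its usual topology.
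- The sets $\{s\}\cup\bigcup_{n\ge k}[sn]$, $k\in\mathbb N$, form a neighborhood base at $s\in T$.

**Lemma 4.1.** *Assume that $(H_A)$ holds and that $A$ is not countably pseudomonotone. Then $X$ is infinite-dimensional, and there are $M\ge0$, closed balls $B_s$ of radii $r_s$ $(s\in T)$, and elements $(\xi_\tau,\omega_\tau,a_\tau)\in X\times X^*\times[0,\infty)$ $(\tau\in\overline T)$ such that:*

*(i) $B_{(0)}\cap B_{(1)}=\emptyset$, and for each $\eta>0$ only finitely many $r_s$ exceed $\eta$;*

*(ii) $\xi_\tau\in B_s$, $\|\omega_\tau\|\le M$ and $a_\tau\le Mr_s$ whenever $s\preceq\tau$;*

*(iii) $\xi$ is injective, $\xi$ and $\omega$ are weakly continuous, and $\tau\mapsto\langle\omega_\tau,\xi_\tau\rangle-a_\tau$ is continuous;*

*(iv) the equalities $\omega_\tau=A\xi_\tau$ and $a_\tau=0$ hold simultaneously if and only if $\tau\in\mathscr N$.*

*Proof.* Call a set *small* if it is covered by countably many sets along which $A$ is pseudomonotone. The union $O$ of all small open sets is small by the Lindelöf property, so $Y=X\setminus O$ is nonempty. Let $U$ be an open set meeting $Y$. Then $A$ is not pseudomonotone along $U\cap Y$, since otherwise $U$ would be small. Hence $U\cap Y$ contains a sequence with

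$$x_n\rightharpoonup u,\qquad Ax_n\rightharpoonup w,\qquad\langle Ax_n,u-x_n\rangle\to a\ge0,\qquad(w,a)\ne(Au,0).\tag{4.1}$$

By demicontinuity, no subsequence converges in norm. In particular, $\dim X=\infty$. We may assume that the $x_n$ are distinct and different from $u$. Each $x_n$ is then at positive distance from the set consisting of $u$ and the other terms.

Choose $x_\emptyset\in Y$, let $B_\emptyset$ be the closed ball with center $x_\emptyset$ and radius $r_\emptyset=1$, and put $M=\sup_{B_\emptyset}\|Ax\|$. Define

$$\Lambda(x)=(x,Ax,\langle Ax,x\rangle).\tag{4.2}$$

This map is continuous from the norm topology of $B_\emptyset$ into a compact metric space, namely a product of two balls with their weak topologies and an interval.

Suppose that $B_s$ has been chosen, with center $x_s\in Y$. Take a sequence $\{x_{sn}\}_n$ as in (4.1) from $Y\cap\{\|x-x_s\|<r_s/2\}$, and call its limits $\xi_s,\omega_s,a_s$. Then $\xi_s\in B_s$, $\|\omega_s\|\le M$ and $a_s\le Mr_s$. Choose closed balls $B_{sn}$ centered at $x_{sn}$ so small that they are pairwise disjoint, do not contain $\xi_s$, and satisfy

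$$r_{sn}\le2^{-n-1}r_s,\qquad\operatorname{diam}\Lambda(B_{sn})\le2^{-n-|s|}.$$

They lie in $B_s$. For $\sigma\in\mathscr N$, let $\xi_\sigma$ be the only point of $\bigcap_{s\preceq\sigma}B_s$, and put $\omega_\sigma=A\xi_\sigma$ and $a_\sigma=0$.

Properties (i), (ii) and (iv) follow from the construction. Incomparable sequences are sent by $\xi$ into disjoint balls, and $\xi_s$ lies in none of the $B_{sn}$. Hence $\xi$ is injective.

It remains to prove the continuity of $\Lambda_\tau=(\xi_\tau,\omega_\tau,\langle\omega_\tau,\xi_\tau\rangle-a_\tau)$. We have $\Lambda_\sigma=\Lambda(\xi_\sigma)$ for $\sigma\in\mathscr N$ and $\Lambda_s=\lim_n\Lambda(x_{sn})$ for $s\in T$. Therefore $\Lambda_\tau\in\overline{\Lambda(B_s)}$ whenever $s\preceq\tau$. This gives continuity at the points of $\mathscr N$. It also shows that $\Lambda_\tau$ is within $2^{-n}$ of $\Lambda(x_{sn})$ for $\tau\in[sn]$, which gives continuity at $s$. □

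Write $h_Q(x^*)=\sup_{y\in Q}\langle x^*,y\rangle$. Consider a mapping whose values are nonempty, closed, convex and contained in one ball. By weak compactness and separation, it is $M$-continuous if and only if $x_n\rightharpoonup x$ implies

$$\limsup_nh_{\mathscr K(x_n)}(x^*)\le h_{\mathscr K(x)}(x^*)\quad\forall x^*\in X^*,\qquad\operatorname{dist}(y,\mathscr K(x_n))\to0\quad\forall y\in\mathscr K(x).\tag{4.3}$$

In that case $h_{\mathscr K(x_n)}(x^*)\to h_{\mathscr K(x)}(x^*)$ for every $x^*$.

**Lemma 4.2.** *Let $X$ be separable, let $W\subset X$ be nonempty and weakly compact, and let $\mathscr K_1:W\rightrightarrows X$ satisfy (4.3) on $W$, with nonempty norm-compact convex values contained in one ball. Suppose that some $g\in X^*\setminus\{0\}$ satisfies $h_{\mathscr K_1(v)}(g)=\langle g,v\rangle$ for all $v\in W$. Then $\mathscr K_1$ extends to a constraint mapping $\mathscr K$ with norm-compact values such that $x\notin\mathscr K(x)$ for all $x\notin W$.*

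*Proof.* Let $\rho(x)=\sum_k2^{-k}|\langle x_k^*,x\rangle|$, where $\{x_k^*\}$ is dense in the unit ball of $X^*$. The norm $\rho$ induces the weak topology on bounded sets. Write $\rho(x,W)$ for the corresponding distance to $W$.

The $\rho$-open sets $\{x:\rho(x-v)<2\rho(x,W)\}$, $v\in W$, cover $X\setminus W$. Take a subordinate locally finite partition of unity $\{\lambda_i\}$ on the metric space $(X\setminus W,\rho)$, with associated points $v_i\in W$. Put $\mathscr K_0=\mathscr K_1$ on $W$ and

$$\mathscr K_0(x)=\sum_i\lambda_i(x)\mathscr K_1(v_i),\qquad x\notin W.$$

Let $x_n\rightharpoonup x$. If $x\notin W$, local finiteness gives $\mathscr K_0(x_n)\to\mathscr K_0(x)$ in the Hausdorff distance. If $x\in W$, then $\mathscr K_0(x_n)$ is a convex combination of sets $\mathscr K_1(v)$ with $\rho(v-x)\le3\rho(x_n-x)\to0$. Both $Q\mapsto h_Q(x^*)$ and $Q\mapsto\operatorname{dist}(y,Q)$ are convex under such combinations, so (4.3) passes from $\mathscr K_1$ to $\mathscr K_0$. Thus $\mathscr K_0$ is $M$-continuous.

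Choose $e\in X$ with $\langle g,e\rangle=1$, and set

$$\mathscr K(x)=\mathscr K_0(x)+\big(\langle g,x\rangle-h_{\mathscr K_0(x)}(g)-\rho(x,W)\big)e.$$

The coefficient of $e$ is weakly sequentially continuous and vanishes on $W$. Hence $\mathscr K$ is an $M$-continuous extension of $\mathscr K_1$. For $x\notin W$ we have $h_{\mathscr K(x)}(g)=\langle g,x\rangle-\rho(x,W)<\langle g,x\rangle$, so $x\notin\mathscr K(x)$. □

**Theorem 4.1.** *Assume that $(H_A)$ holds and that $A$ is not countably pseudomonotone. Let $\xi$ be as in Lemma 4.1. There is a curve $f_p=f_0+pg_1+p^2g_2$ in $X^*$ with the following property. For every nonempty closed $D\subset[0,1]\times\mathscr N$, there is a constraint mapping $\mathscr K$ with norm-compact values for which the solution sets of (1.2) are*

$$S(f_p)=\{\xi_\sigma:\ (p,\sigma)\in D\},\qquad\forall p\in[0,1].$$

*Proof.* There are four steps.

**Step 1.** Choose the curve and a moving frame.

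The linear span $L$ of $\{\omega_s,A\xi_s:s\in T\}$ has countable algebraic dimension, whereas the infinite-dimensional Banach space $X^*$ does not. Choose $g_0,g_1,g_2\in X^*$ linearly independent modulo $L$, and $e_0,e_1,e_2\in X$ with $\langle g_i,e_j\rangle=\delta_{ij}$. With $b=M\|e_0\|+1$, put

$$f_p=-bg_0+pg_1+p^2g_2,\qquad\phi_\tau=\omega_\tau+bg_0.$$

Then $\langle\phi_\tau,e_0\rangle\ge1$. Define

$$e_0^\tau=\frac{e_0}{\langle\phi_\tau,e_0\rangle},\qquad e_i^\tau=e_i-\langle\phi_\tau,e_i\rangle e_0^\tau\quad(i=1,2).$$

These vectors are norm continuous in $\tau$ and biorthogonal to $(\phi_\tau,g_1,g_2)$. Hence

$$\Pi_\tau z=z-\langle\phi_\tau,z\rangle e_0^\tau-\langle g_1,z\rangle e_1^\tau-\langle g_2,z\rangle e_2^\tau$$

is a projection onto the common kernel of $\phi_\tau,g_1,g_2$. The projections are uniformly bounded, and $\tau\mapsto\Pi_\tau z$ is norm continuous for each $z$.

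**Step 2.** Construct $\mathscr K$.

On the weakly compact set $W=\{\xi_\tau:\tau\in\overline T\}$, the constraint set will be a sum of three sets.

For $s\preceq\tau$ and $\theta\in\{0,1\}$, put

$$\begin{aligned}y_\tau(s,\theta)&=\xi_\tau+\Pi_\tau(\xi_s-\xi_\tau)+(\theta a_s-a_\tau)e_0^\tau\\&=\Pi_\tau\xi_s+\big(\langle\phi_\tau,\xi_\tau\rangle-a_\tau+\theta a_s\big)e_0^\tau+\langle g_1,\xi_\tau\rangle e_1^\tau+\langle g_2,\xi_\tau\rangle e_2^\tau.\end{aligned}\tag{4.4}$$

By the second line and Lemma 4.1(iii), the map $\tau\mapsto y_\tau(s,\theta)$ is norm continuous on $[s]$. By the first line and Lemma 4.1(ii), there is a constant $c$, independent of $s$, $\tau$ and $\theta$, such that

$$\|y_\tau(s,\theta)-\xi_\tau\|\le cr_s.\tag{4.5}$$

Let $G_\tau$ be the closed convex hull of $\{y_\tau(s,\theta):s\preceq\tau,\ \theta=0,1\}$. For finite $\tau$ there are finitely many generators, and $y_\tau(\tau,1)=\xi_\tau$. For infinite $\tau$ the generators converge to $\xi_\tau$ by (4.5). In both cases $G_\tau$ is norm compact and contains $\xi_\tau$. The sets $G_\tau$ are uniformly bounded.

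We check the two conditions in (4.3) for $G$ along a sequence $\tau_j\to\tau$. Each generator $y_\tau(s,\theta)$ is the norm limit of $y_{\tau_j}(s,\theta)$, which is defined for large $j$. Taking convex combinations and closures gives the second condition.

For the first, consider any sequence of generators $y_{\tau_j}(s_j,\theta_j)$. Every subsequence has a further one of one of the following two kinds.

- The pair $(s_j,\theta_j)=(s,\theta)$ is constant. Then $s\preceq\tau$, and the generators converge to $y_\tau(s,\theta)$.
- The $s_j$ are distinct. Then $r_{s_j}\to0$, and the generators converge weakly to $\xi_\tau$ by (4.5).

Both limits lie in $G_\tau$. Since the support function is the supremum over the generators, the first condition follows.

Next, let $\{z_k\}$ be a norm-null sequence with dense linear span in $X$, and put $Z=\overline{\operatorname{conv}}\{\pm z_k\}$. This set is norm compact, so $\tau\mapsto\Pi_\tau Z$ is continuous in the Hausdorff distance.

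Finally, give $[0,1]\times\overline T$ the sum metric, and let $t(q,\tau)$ be the square of the distance from $(q,\tau)$ to $D$. Put

$$\Delta_\tau=\operatorname{conv}\Big(\{0\}\cup\big\{(q^2-t(q,\tau))e_0^\tau+2qe_1^\tau-e_2^\tau:\ q\in[0,1]\big\}\Big).$$

These sets are compact and depend continuously on $\tau$ in the Hausdorff distance. Define

$$\mathscr K_1(\xi_\tau)=G_\tau+\Pi_\tau Z+\Delta_\tau.$$

The map $\xi$ is a homeomorphism of $\overline T$ onto $W$ with the weak topology, so $\mathscr K_1$ satisfies (4.3). The functional $g_2$ equals $\langle g_2,\xi_\tau\rangle$ on $G_\tau$, vanishes on $\Pi_\tau Z$, and has maximum $0$ on $\Delta_\tau$. Lemma 4.2, with $g=g_2$, provides an extension $\mathscr K$ whose set of fixed points is exactly $W$. Only points of $W$ can therefore solve (1.2).

**Step 3.** Show that $\xi_s\notin S(f_p)$ for $s\in T$ and $p\in[0,1]$.

Suppose that $\xi_s\in S(f_p)$. Since $\xi_s+\Pi_sZ\subset\mathscr K(\xi_s)$ and $Z$ is symmetric, the functional $A\xi_s-f_p$ vanishes on $\Pi_sZ$, and hence on the range of $\Pi_s$. It is thus a linear combination of $\phi_s,g_1,g_2$:

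$$A\xi_s+bg_0-pg_1-p^2g_2=\alpha(\omega_s+bg_0)+\beta_1g_1+\beta_2g_2.$$

Independence modulo $L$ gives $\alpha=1$, $\beta_1=-p$ and $\beta_2=-p^2$. It follows that $A\xi_s=\omega_s$, so $a_s>0$ by Lemma 4.1(iv). The point $y=y_s(s,0)=\xi_s-a_se_0^s$ belongs to $\mathscr K(\xi_s)$, and

$$\langle A\xi_s-f_p,y-\xi_s\rangle=-a_s<0.$$

This is a contradiction.

**Step 4.** Show that, for $\sigma\in\mathscr N$, we have $\xi_\sigma\in S(f_p)$ if and only if $(p,\sigma)\in D$.

Put $\psi=A\xi_\sigma-f_p=\phi_\sigma-pg_1-p^2g_2$. This functional vanishes on the range of $\Pi_\sigma$. By (4.4),

$$\langle\psi,y_\sigma(s,\theta)-\xi_\sigma\rangle=\theta a_s\ge0,$$

so its minimum on $G_\sigma-\xi_\sigma$ is $0$. Its value at the generator of $\Delta_\sigma$ indexed by $q$ is $(p-q)^2-t(q,\sigma)$. Consequently, $\xi_\sigma\in S(f_p)$ if and only if

$$t(q,\sigma)\le(p-q)^2,\qquad\forall q\in[0,1].$$

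If $(p,\sigma)\in D$, this holds by the definition of $t$. Conversely, the choice $q=p$ gives $t(p,\sigma)=0$. Then $(p,\sigma)\in D$, because $D$ is closed in $[0,1]\times\mathscr N$. □

## 5. The Characterization of Regularizability

**Theorem 5.1.** *Let $X$ be a separable reflexive Banach space, and let $A:X\to X^*$ be bounded and demicontinuous. The following statements are equivalent.*

*(a) $A$ is countably pseudomonotone.*

*(b) A single family of maps $R_\delta$ has the convergence property of Theorem 3.1(i) for all problems (1.1) on $C=X$ in which $F=A+F_0$ with $F_0$ maximal monotone, and $(H_\Theta)$ and $(H_{\mathscr K})$ hold.*

*(c) Problem (1.2) is strongly regularizable for every constraint mapping $\mathscr K$.*

*(d) Problem (1.2) is weakly regularizable for every constraint mapping $\mathscr K$.*

*(e) The set $\{f\in X^*:S(f)\ne\emptyset\}$ is Borel for every constraint mapping $\mathscr K$.*

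*If these statements fail, there are a curve $f_p=f_0+pg_1+p^2g_2$ and disjoint closed balls $B_{(0)},B_{(1)}$ with the following property. For every Borel set $E\subset[0,1]$, there is a constraint mapping with norm-compact values such that $S(f_p)$ is a single point $x(p)$ for every $p\in[0,1]$, and*

$$x(p)\in B_{(1)}\ \text{ if }p\in E,\qquad x(p)\in B_{(0)}\ \text{ if }p\notin E.\tag{5.1}$$

*Proof.* Lemma 2.3 and Theorem 3.1 show that (a) implies (b). The constant mapping $-f$ is maximal monotone, and the triples $P_f=(A-f,0,\mathscr K)$ and $P_{f'}$ are $\delta$-close when $\|f-f'\|\le\delta$. Hence (b) implies (c). Clearly (c) implies (d).

Under (a), each set $\{f:\Sigma_m(P_f)\ne\emptyset\}$ is closed. Indeed, if $f$ lies in its closure, then Lemma 3.1 gives $S_m^{2\varepsilon}(P_f)\ne\emptyset$ for all small $\varepsilon$, and compactness gives $\Sigma_m(P_f)\ne\emptyset$. By Lemma 3.2, the set in (e) is the union of these closed sets. So (a) implies (e).

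Now suppose that (a) fails. Apply Theorem 4.1 to a closed set $D$ with non-Borel projection, which exists by Lemma 2.2. Then $\{p:S(f_p)\ne\emptyset\}$ is not Borel, so (e) fails.

Next, let $E\subset[0,1]$ be Borel. By Lemma 2.2, there are closed sets $N_0,N_1\subset\mathscr N$ and continuous bijections $\pi_0:N_0\to[0,1]\setminus E$ and $\pi_1:N_1\to E$. Writing $i\sigma$ for $i$ followed by $\sigma$, put

$$D=\{(\pi_i(\sigma),i\sigma):\ \sigma\in N_i,\ i=0,1\}.$$

This set is closed and has exactly one point above each $p\in[0,1]$. Theorem 4.1 and Lemma 4.1(ii) give uniqueness and (5.1).

Finally, take $E=\mathbb Q\cap[0,1]$, and suppose that maps $R_\delta$ as in Definition 2.4(b) exist. Choose $\chi\in X^*$ and $\alpha<\beta$ with $\chi\le\alpha$ on $B_{(0)}$ and $\chi\ge\beta$ on $B_{(1)}$. Let $\ell>0$ be a Lipschitz constant of $p\mapsto f_p$.

If $|q_n-p|\le1/(n\ell)$, then Definition 2.4(b) applies to every subsequence of $R_{1/n}f_{q_n}$. Uniqueness of the solution gives $R_{1/n}f_{q_n}\rightharpoonup x(p)$. Hence Lemma 2.4 applies to

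$$c_n(q)=\langle\chi,R_{1/n}f_q\rangle,\qquad u(p)=\langle\chi,x(p)\rangle.$$

But $u\ge\beta$ on the rationals and $u\le\alpha$ on the irrationals. This contradiction shows that (d) fails. □

The following consequence of (a) makes it easy to test.

**Lemma 5.1.** *Assume $(H_A)$. If $A$ is countably pseudomonotone, then every nonempty open set contains an open ball along which $A$ is pseudomonotone.*

*Proof.* Let $A$ be pseudomonotone along $E$, and let $\{x_n\}$ be a bounded sequence in the norm closure $\overline E$. Consider the map (4.2) on a sufficiently large ball. By its continuity, we can choose $x_n'\in E$ such that the distance between $\Lambda(x_n')$ and $\Lambda(x_n)$ tends to zero. The hypotheses and the conclusion of Definition 2.1(a) are then the same for the two sequences. So $A$ is pseudomonotone along $\overline E$, and Baire's theorem completes the proof. □

**Corollary 5.1.** *Let $X$ be separable and reflexive. A bounded linear operator $A:X\to X^*$ satisfies (a)–(e) if and only if $\liminf_n\langle Av_n,v_n\rangle\ge0$ whenever $v_n\rightharpoonup0$, that is, if and only if it is pseudomonotone.*

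*Proof.* If $v_n\rightharpoonup0$ and $\lambda>0$, then $A(x+\lambda v_n)\rightharpoonup Ax$ and

$$\langle A(x+\lambda v_n),\lambda v_n\rangle=\lambda^2\langle Av_n,v_n\rangle+o(1).$$

The stated condition therefore implies pseudomonotonicity along $X$. If it fails, then $A$ is pseudomonotone along no ball, and Lemma 5.1 applies. □

Boccardo and Dacorogna [16] related pseudomonotonicity of operators in divergence form to monotonicity in the gradient. The next result shows that this monotonicity is forced by the mere existence of regularization methods.

**Corollary 5.2.** *Let $\Omega\subset\mathbb R^N$ be a bounded domain, $1<r<\infty$ and $X=W_0^{1,r}(\Omega)$. Let $a:\overline\Omega\times\mathbb R\times\mathbb R^N\to\mathbb R^N$ be continuous, with $|a(z,s,\zeta)|\le c(1+|s|^{r-1}+|\zeta|^{r-1})$. Then*

$$Au=-\operatorname{div}a(z,u,\nabla u)$$

*satisfies (a)–(e) if and only if $a(z,s,\cdot)$ is monotone for all $z\in\Omega$ and $s\in\mathbb R$.*

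*Proof.* The operator is bounded and continuous, so $(H_A)$ holds.

"⇐" This is Minty's argument. Let $u_n\rightharpoonup u$, $Au_n\rightharpoonup w$ and $\limsup_n\langle Au_n,u_n-u\rangle\le0$. For $v\in X$, monotonicity and the convergence $u_n\to u$ in $L^r(\Omega)$ give

$$\liminf_n\langle Au_n,u_n-v\rangle\ge\int_\Omega a(z,u,\nabla v)\cdot\nabla(u-v)\,dz.$$

The choice $v=u$ yields $\langle Au_n,u_n-u\rangle\to0$, so the left side equals $\langle w,u-v\rangle$. Taking $v=u\pm\lambda\varphi$ with $\varphi\in X$ and letting $\lambda\downarrow0$, we obtain $w=Au$.

"⇒" Suppose that monotonicity fails. Then there are $z_0\in\Omega$, vectors $\zeta,\nu$ and an open interval $I$ such that

$$\big(a(z,s,\zeta+\nu)-a(z,s,\zeta-\nu)\big)\cdot\nu<0\tag{5.2}$$

for $z=z_0$ and all $s\in I$. The linear functional $u\mapsto u(z_0)$ on $C_c^\infty(\Omega)$ is either continuous for the norm of $X$ or has dense level sets. In both cases, the functions $u\in C_c^\infty(\Omega)$ with $u(z_0)\in I$ are dense in a nonempty open subset of $X$. By Lemma 5.1, one of them lies in an open ball $U$ along which $A$ is pseudomonotone.

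Let $\varphi$ be a smooth cutoff equal to $1$ near the origin, and add to $u$ the function

$$\varphi\big((z-z_0)/\lambda\big)\,\big(u(z_0)+\zeta\cdot(z-z_0)-u(z)\big).$$

As $\lambda\downarrow0$, its gradient stays bounded and its support shrinks to $z_0$. We may thus assume that $u\in U$, $u(z_0)\in I$ and $\nabla u=\zeta$ near $z_0$.

Take a ball $Q\subset\Omega$ around $z_0$ on which $\nabla u=\zeta$ and (5.2) holds with $s=u(z)$. For $\kappa\in C_c^\infty(Q)$ with $0\le\kappa\le1$, put

$$v_n(z)=\frac{\kappa(z)}n\operatorname{dist}(n\nu\cdot z,2\mathbb Z).$$

Then $v_n\to0$ uniformly, $v_n\rightharpoonup0$ in $X$, and $\nabla v_n=\pm\kappa\nu+O(1/n)$, with the signs alternating on strips of equal width. In particular, $\limsup_n\|\nabla v_n\|_{L^r}\le|\nu||Q|^{1/r}$. If $Q$ is small enough, then for every such $\kappa$ we have $u+v_n\in U$ for large $n$. Moreover,

$$\langle A(u+v_n),v_n\rangle\to\frac12\int_Q\kappa\,\big(a(z,u,\zeta+\kappa\nu)-a(z,u,\zeta-\kappa\nu)\big)\cdot\nu\,dz.$$

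By (5.2), the limit is negative if $\kappa=1$ outside a subset of $Q$ of sufficiently small measure. Passing to a subsequence along which $A(u+v_n)$ converges weakly, we contradict pseudomonotonicity along $U$. □

**Remark 5.1.** Theorem 5.1 concerns all constraint mappings at once. When (a) fails, the problem may still be regularizable for a particular $\mathscr K$. Necessity has been proved only for single-valued operators on separable spaces, while Theorem 3.1 needs neither restriction.

## 6. Examples

The first example shows that the boundedness hypothesis of [1, Theorem 6.1] does not follow from solvability, whichever regularizing operator is fixed in advance.

**Example 6.1.** Let $X=C=\mathbb R^2$ and $\Theta=0$. As in [1], let $\mathscr R=(\mathscr R_1,\mathscr R_2)$ be single-valued, maximal monotone and coercive, with $\|\mathscr R(x)\|\le a\|x\|+b$. By coercivity there is $s_0$ with $\mathscr R_1(s_0,0)\ne0$. Put

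$$F(s,t)=(s-s_0,-1),\qquad\mathscr K(s,t)=\mathbb R\times\big(-\infty,\ t+t^2+(s-s_0)^2\big].$$

Then $F$ is maximal monotone, $\mathscr K$ is $M$-continuous, and all its values contain $(0,-1)$. Every point except $(s_0,0)$ is interior to its own constraint set, and $F$ has no zeros. The point $(s_0,0)$ solves (1.1), so it is the unique solution.

Now replace $F$ by $F+\varepsilon\mathscr R$. The point $(s_0,0)$ is no longer a solution, because the first component of the operator does not vanish there. The regularized solutions are therefore the zeros of $F+\varepsilon\mathscr R$, which exist by maximal monotonicity and coercivity. Each zero $x_\varepsilon$ satisfies

$$1=\varepsilon\mathscr R_2(x_\varepsilon)\le\varepsilon(a\|x_\varepsilon\|+b).$$

All regularized solutions thus tend to infinity as $\varepsilon\to0$, even with exact data.

The limit in Theorem 3.1 need not have least norm. This cannot be avoided.

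**Example 6.2.** Let $X=C=\mathbb R$, $F=0$ and $\mathscr K\equiv\mathbb R$. Since each set $\{\tau:|\tau|\le k\}$ is closed in $\overline T$, the set

$$V=\big\{(\tau,(-1)^k(2-2^{-k})):\ k\in\mathbb N,\ |\tau|\le k\big\}\cup\big(\overline T\times\{-2,2\}\big)$$

is closed in $\overline T\times\mathbb R$. Using the sum metric, put $\Theta_\tau(x,y)=\operatorname{dist}((\tau,x),V)\,(y-x)$.

These problems satisfy the assumptions of Theorem 3.1, and two of them are $\delta$-close when $d(\tau,\tau')\le\delta^2/2$. A point $x$ is a solution if and only if $(\tau,x)\in V$. The solution of least norm is at least $1$ when $|\tau|$ is even and at most $-1$ when $|\tau|$ is odd. Both kinds of $\tau$ are dense. By Lemma 2.4, no method converges, in the sense of Theorem 3.1(i), to a solution of least norm for every $\tau$.

Countable pseudomonotonicity is strictly weaker than pseudomonotonicity, so the latter cannot replace it in Theorem 5.1.

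**Example 6.3.** On $\ell^2$, with unit vectors $e_n$, let

$$Ax=x-2\sum_n\max\{0,1-2\|x-e_n\|\}\,e_n.$$

A ball of radius $1/5$ meets the support of at most one summand. For a sequence $x_k\rightharpoonup x$ in such a ball, $\langle Ax_k,x_k-x\rangle=\|x_k-x\|^2+o(1)$. Since $A$ is continuous, it is pseudomonotone along the ball, and hence countably pseudomonotone. It is not pseudomonotone, because $e_n\rightharpoonup0$ and $\langle Ae_n,e_n\rangle=-1$.

Finally, an arbitrarily small linear perturbation of an $M$-continuous constraint can destroy regularizability, even for a strongly monotone operator.

**Example 6.4.** Let $J$ be a linear isometry of $\ell^2$ with $J^*=-J$, and let $0<\beta<1$. The operator $A=I+2J/\beta$ is strongly monotone, and $N=I-\beta J$ is invertible. The operator $\widetilde A=AN^{-1}$ satisfies

$$\langle\widetilde ANx,Nx\rangle=-\|x\|^2.$$

By Corollary 5.1, there is a constraint mapping $\widetilde{\mathscr K}$ for which the problem with data $(\widetilde A,\widetilde{\mathscr K})$ is not weakly regularizable. Put

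$$\mathscr K(x)=\widetilde{\mathscr K}(Nx)+\beta Jx.$$

Since $\mathscr K(x)-x=\widetilde{\mathscr K}(Nx)-Nx$, a point $x$ solves (1.2) for $(A,\mathscr K)$ if and only if $Nx$ solves it for $(\widetilde A,\widetilde{\mathscr K})$. Hence the problem for $(A,\mathscr K)$ is not weakly regularizable. Without the term $\beta Jx$, it is strongly regularizable by Theorem 5.1.
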